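\documentclass[hidelinks]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}

\numberwithin{equation}{section}

\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[equation]{Remark}

\begin{document}

\title[Equidistributed nets from random rotations]
{A short proof that random rotations generate an equidistributed net
on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Chakraborty and Narayanan showed that the words of length
$O(n\ln(1/\epsilon))$ in $O(n\ln(1/\epsilon)+\ln(1/\delta))$ independent
Haar-random rotations and their inverses, applied to a given point of $S^n$,
form an equidistributed $\epsilon$-net with probability at least $1-\delta$,
when $\epsilon$ is small. We give a short proof, with smaller constants. It
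follows the indicator function of one cap under the random walk and counts the
words in which no letter occurs exactly once. It uses no spherical harmonics,
heat kernels or matrix concentration theorems.
\end{abstract}

\maketitle

\section{Introduction}

This article gives a short proof of the theorem of Chakraborty and Narayanan
\cite{CN} that a few random rotations generate an equidistributed net on the
unit sphere $S^n\subset\mathbb R^{n+1}$. The construction is as follows. Draw
$s_1,\dots,s_k$ independently from the Haar measure on $SO_{n+1}$. Let $\hat S$
be the multiset $\{s_1^{\pm1},\dots,s_k^{\pm1}\}$, and let $\hat S^l$ be the
multiset of all $(2k)^l$ products of $l$ elements of $\hat S$. Fix a point
$x_0\in S^n$. The candidate net is $\hat S^lx_0$, and it carries the probability
measure
\[
\nu:=\frac1{(2k)^l}\sum_{w\in\hat S^l}\delta_{wx_0}.
\]
Points are counted with multiplicity, as they are in \cite{CN}. The aim is to
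show that $\hat S^lx_0$ is close to $S^n$ in Hausdorff distance, and that $\nu$
is close to the rotation-invariant probability measure $\sigma$ in the
$1$-Wasserstein distance $W_1$. We use the geodesic metric $d$; our bounds then
hold for the smaller chordal metric too.

\medskip

The model for such results is the theorem of Alon and Roichman \cite{AR}, by
which $O(\log|G|)$ random elements of a finite group $G$ typically give an
expanding Cayley graph. Their proof uses the trace method of Broder and Shamir
\cite{BS} and the fact that \emph{a word in which some generator occurs exactly
once is uniformly distributed}. This fact is also used in \cite{Ro} and
\cite[Section 7.2]{HO} for mixing times, and in \cite{CG} for Schreier graphs.
In \cite{LR}, Landau and Russell derived the Alon--Roichman theorem instead from
the matrix Chernoff bound of Ahlswede and Winter \cite{AW}.

\medskip

Both methods bound the norm of an averaging operator, and both pay a factor for
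the dimension of the space on which it acts. Since $L^2(S^n)$ has infinite
dimension, the proof in \cite{CN} first passes to spherical harmonics of bounded
degree. It counts these harmonics, bounds the error in truncating the heat
kernel, and applies \cite{AW}. It then returns to the geometry through pointwise
heat kernel bounds and a second moment estimate for Brownian motion. Narayanan
\cite{Na} had used a truncated heat kernel on compact Lie groups, and
Chakraborty \cite{Ch} later did so on compact symmetric spaces. Other tools are
now available for parts of this scheme: matrix concentration for random gate
sets \cite{DS}, polynomial approximate identities on unitary groups \cite{OSH},
and Fourier smoothing inequalities for $W_1$ \cite{BC}. These also work through
a decomposition into frequencies.

\medskip

Our observation is that no operator norm is needed. Both conclusions concern the
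iterates of \emph{one} function, the indicator of a small cap. For one function
the word count involves no dimension, so there is nothing to truncate and the
function need not be smooth. Counting only words of length $2l$ would, for fixed
$l$, give a failure probability that is merely polynomially small in $k$. We
therefore count words of all lengths at once, in an exponential series, and
return to length $l$ by the scalar inequality \eqref{scalar}.

The other ingredients are borrowed. The generator that occurs once is the device
of \cite{AR,Ro}. Combining an exponential moment with Markov's inequality is the
method of Bernstein and Chernoff. Obtaining a net from the indicator of a ball
follows Harrow, Recht and Chuang \cite[Theorem 1]{HRC}, who assume a spectral
gap. Comparing $\nu$ with $\sigma$ through a smoothed copy of $\nu$ is standard,
and is done in \cite{CN} with the heat kernel.

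\medskip

We prove the following two theorems, in Sections \ref{sec:net} and
\ref{sec:wass}. In both, $n\geq1$, $\epsilon,\delta\in(0,1)$, and the point
$x_0$ is fixed before the rotations are drawn.

\medskip

\noindent{\bf Theorem \ref{net}:}
\emph{If $k\geq18n\ln(2\pi/\epsilon)+9\ln(4/\delta)$ and
$l\geq n\log_2(2\pi/\epsilon)+1$, then $\hat S^lx_0$ is an $\epsilon$-net in
$S^n$ with probability at least $1-\delta$.}

\medskip

\noindent{\bf Theorem \ref{wass}:}
\emph{If $k\geq9(n+2)\ln(2\pi/\epsilon)+9\ln(1/\delta)$ and
$l\geq\frac{n+2}2\log_2(2\pi/\epsilon)$, then $W_1(\sigma,\nu)\leq\epsilon$ with
probability at least $1-\delta$.}

\medskip

These imply the two main results of \cite{CN}, Theorems 3.15 and 4.14 there,
with the constants as printed. Corollary \ref{original} does the arithmetic and
makes their smallness conditions explicit. Beyond basic measure theory we use
two textbook facts, each stated where it is needed: positivity of the functional
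calculus, and the dual formula for $W_1$.

\section{Application of Word Counting}\label{sec:count}

The two lemmas of this section contain all the probability in the proof.

Let $L^2_0$ be the space of real functions in $L^2(S^n,\sigma)$ with mean zero.
We write $\|\cdot\|$ for the $L^2$ norm. A rotation $s$ acts orthogonally by
$(U_sf)(x):=f(s^{-1}x)$. Put
\[
A_i:=\frac12\bigl(U_{s_i}+U_{s_i^{-1}}\bigr),\qquad
T:=\frac1k\sum_{i=1}^kA_i,\qquad\text{so that}\qquad
T^l=\frac1{(2k)^l}\sum_{w\in\hat S^l}U_w.
\]
The operators $A_i$ and $T$ are self-adjoint, have norm at most $1$, and
preserve $L^2_0$. For each $x\in S^n$, both $s_ix$ and $s_i^{-1}x$ have law
$\sigma$. Hence Fubini's theorem gives
\begin{equation}\label{meanzero}
\E\langle A_ig,g'\rangle=\int g\,d\sigma\int g'\,d\sigma=0
\qquad\text{for all fixed }g,g'\in L^2_0.
\end{equation}

\begin{lem}\label{moment}
For every fixed $f\in L^2_0$ with $\|f\|=1$, and every $t>0$,
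\[
\E\langle\cosh(tkT)f,f\rangle\leq(e^t-t)^k.
\]
\end{lem}

\begin{proof}
Expanding the powers of $kT=A_1+\dots+A_k$ gives
\[
\langle\cosh(tkT)f,f\rangle
=\sum_{m\text{ even}}\frac{t^m}{m!}\sum_{i_1,\dots,i_m=1}^k
\langle A_{i_1}\cdots A_{i_m}f,f\rangle.
\]
Each inner product on the right lies in $[-1,1]$, so we may take expectations
term by term. Suppose that some index $i$ occurs exactly once in
$(i_1,\dots,i_m)$. Then the inner product has the form $\langle A_ig,g'\rangle$,
where $g,g'\in L^2_0$ depend only on the rotations $s_j$ with $j\neq i$.
Conditioning on these rotations and using \eqref{meanzero}, we see that its
expectation is zero.

Bound each remaining inner product by $1$, and drop the restriction that $m$ be
even. The number of sequences in which each index $i$ occurs exactly $m_i$ times
is $m!/(m_1!\cdots m_k!)$, where $m=m_1+\dots+m_k$. So the expectation is at
most
\[
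\sum_{m_1,\dots,m_k\in\{0,2,3,\dots\}}\ \prod_{i=1}^k\frac{t^{m_i}}{m_i!}
=(e^t-t)^k.\qedhere
\]
\end{proof}

Recall that if $F$ is continuous and nonnegative on $[-1,1]$, and $T$ is
self-adjoint with norm at most $1$, then $\langle F(T)f,f\rangle\geq0$ for all
$f$ \cite[Theorem VII.1]{RS}.

\begin{lem}\label{decay}
Let $\eta,\delta\in(0,1]$, and suppose that
\begin{equation}\label{kl}
k\geq18\ln\frac2\eta+9\ln\frac1\delta,\qquad l\geq\log_2\frac2\eta.
\end{equation}
Then each fixed $f\in L^2_0$ satisfies $\|T^lf\|\leq\eta\|f\|$ with probability
at least $1-\delta$.
\end{lem}

\begin{proof}
We may assume that $\|f\|=1$. For all $x\in[-1,1]$,
\begin{equation}\label{scalar}
x^{2l}\leq4^{-l}+2e^{-k/4}\cosh(kx/2).
\end{equation}
Indeed, the first term on the right suffices when $|x|\leq1/2$, and the second
exceeds $1$ otherwise. Applying \eqref{scalar} to $T$, we get
\[
\|T^lf\|^2=\langle T^{2l}f,f\rangle\leq\frac{\eta^2}4+X,
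\qquad X:=2e^{-k/4}\langle\cosh(kT/2)f,f\rangle\geq0.
\]
Since $e^{-1/4}(e^{1/2}-\frac12)<0.8947<e^{-1/9}$, Lemma \ref{moment} with
$t=1/2$ yields
\[
\E X\leq2e^{-k/9}\leq\delta\eta^2/2.
\]
By Markov's inequality, $X\leq\eta^2/2$ with probability at least $1-\delta$.
\end{proof}

\section{Nets and Hausdorff Distance}\label{sec:net}

\begin{defn}
A nonempty finite set $N\subset S^n$ is an \emph{$\epsilon$-net} if its
Hausdorff distance from the sphere, $\max_{z\in S^n}d(z,N)$, is less than
$\epsilon$.
\end{defn}

Fix $\epsilon\in(0,1)$. Let $B_y$ be the open cap of radius $\epsilon/2$ about
$y$. Its measure $v:=\sigma(B_y)$ does not depend on $y$. Put
$a:=\epsilon/(2\pi)$. Concavity of the sine gives $\sin(a\theta)\geq
a\sin\theta$ for $\theta\in[0,\pi]$, and therefore
\begin{equation}\label{cap}
v=\frac{\int_0^{a\pi}\sin^{n-1}\theta\,d\theta}
{\int_0^\pi\sin^{n-1}\theta\,d\theta}
=\frac{a\int_0^\pi\sin^{n-1}(a\theta)\,d\theta}
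{\int_0^\pi\sin^{n-1}\theta\,d\theta}
\geq\Bigl(\frac\epsilon{2\pi}\Bigr)^n.
\end{equation}

Spreading each atom of $\nu$ evenly over the cap around it produces the
probability density
\[
h:=\frac1{(2k)^l}\sum_{w\in\hat S^l}\frac{\mathbf 1_{B_{wx_0}}}v.
\]
The function $f:=v^{-1}\mathbf 1_{B_{x_0}}-1$ lies in $L^2_0$ and has
$\|f\|^2=v^{-1}-1<v^{-1}$. Since $U_w\mathbf 1_{B_{x_0}}=\mathbf 1_{B_{wx_0}}$,
we have $T^lf=h-1$. So, whenever \eqref{kl} holds, Lemma \ref{decay} gives
\begin{equation}\label{flat}
\|h-1\|<\frac\eta{\sqrt v}\qquad\text{with probability at least }1-\delta.
\end{equation}
Both main theorems follow from this inequality.

\begin{thm}\label{net}
Let $n\geq1$, $\epsilon,\delta\in(0,1)$ and $x_0\in S^n$. If
\[
k\geq18n\ln\frac{2\pi}\epsilon+9\ln\frac4\delta,\qquad
l\geq n\log_2\frac{2\pi}\epsilon+1,
\]
then $\hat S^lx_0$ is an $\epsilon$-net in $S^n$ with probability at least
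$1-\delta$.
\end{thm}

\begin{proof}
The hypotheses are \eqref{kl} for $\eta=(\epsilon/2\pi)^n$, and $\eta\leq v$ by
\eqref{cap}. So \eqref{flat} gives $\|h-1\|^2<v$ with probability at least
$1-\delta$. On the other hand, if some point $z$ is at distance at least
$\epsilon$ from $\hat S^lx_0$, then $h$ vanishes on $B_z$, which forces
$\|h-1\|^2\geq v$.
\end{proof}

\section{Equidistribution in Wasserstein Distance}\label{sec:wass}

For Borel probability measures $\mu$ and $\mu'$ on $S^n$, the distance
$W_1(\mu,\mu')$ is the infimum of $\int d(x,y)\,d\lambda(x,y)$ over all
couplings $\lambda$ of $\mu$ and $\mu'$. By Kantorovich--Rubinstein duality
\cite[Theorem 1.14]{Vi}, it equals the supremum of
$\int\phi\,d\mu-\int\phi\,d\mu'$ over all $1$-Lipschitz functions
$\phi:S^n\to\mathbb R$.

\begin{thm}\label{wass}
Let $n\geq1$, $\epsilon,\delta\in(0,1)$ and $x_0\in S^n$. If
\[
k\geq9(n+2)\ln\frac{2\pi}\epsilon+9\ln\frac1\delta,\qquad
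l\geq\frac{n+2}2\log_2\frac{2\pi}\epsilon,
\]
then $W_1(\sigma,\nu)\leq\epsilon$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
The hypotheses are \eqref{kl} for $\eta=2(\epsilon/2\pi)^{(n+2)/2}$. By
\eqref{cap} and \eqref{flat}, we have $\|h-1\|<\epsilon/\pi$ with probability at
least $1-\delta$. Suppose that this holds, and let $\phi$ be $1$-Lipschitz. The
sphere has diameter $\pi$, so after subtracting a constant we may assume that
$|\phi|\leq\pi/2$. The average of $\phi$ over $B_y$ is within $\epsilon/2$ of
$\phi(y)$, so $\int\phi h\,d\sigma$ is within $\epsilon/2$ of $\int\phi\,d\nu$.
By the Cauchy--Schwarz inequality,
\[
\Bigl|\int\phi\,d\nu-\int\phi\,d\sigma\Bigr|
\leq\frac\epsilon2+\Bigl|\int\phi\,(h-1)\,d\sigma\Bigr|
\leq\frac\epsilon2+\frac\pi2\|h-1\|\leq\epsilon.\qedhere
\]
\end{proof}

\begin{rem}
If the lower bound on $k$ in either theorem is increased by
$9n\ln(2\pi/\epsilon)$, then with probability at least $1-\delta$ its conclusion
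holds for all $x_0$ at once, with $2\epsilon$ in place of $\epsilon$. To see
this, take a maximal set $N\subset S^n$ whose points are at mutual distance at
least $\epsilon$. The caps $B_y$ with $y\in N$ are disjoint, so
$|N|\leq(2\pi/\epsilon)^n$. Apply the theorem at each point of $N$ with failure
probability $\delta/|N|$. Every $x_0$ is within $\epsilon$ of some $y\in N$, and
$d(wx_0,wy)=d(x_0,y)$ for every word $w$.
\end{rem}

It remains to compare our parameters with those of \cite{CN}. There $C_n\geq1$
is a constant arising from a heat kernel bound,
$a_n=2\log_2\log_2(5n)/\log_2(5n)>0$, and the parameters are
\begin{align*}
r&:=2\epsilon\sqrt{\ln\bigl(3C_n/\epsilon^{2n-1}\bigr)},\\
k_0&:=(8\ln2)\Bigl(n+4+2\ln\frac1\delta+6n(1+a_n)\ln\frac1\epsilon
-\ln(n!)\Bigr),\\
l_0&:=\frac n2\log_2\frac1{r\epsilon}+(4+3a_n)\,n\log_2\frac1\epsilon,\\
l_1&:=\frac n2\log_2\frac1{r\epsilon}+(4+3a_n)\log_2\frac1\epsilon.
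\end{align*}
The word length is $l_0$ in their Theorem 3.15 and $l_1$ in their Theorem 4.14;
we allow either to be rounded down. The former theorem lets rotations act on the
right, which gives the same points because $\hat S^l$ is invariant under
inversion.

\begin{cor}[{\cite[Theorems 3.15 and 4.14]{CN}}]\label{original}
Let $n\geq1$, $0<\epsilon<\frac1{3n}$, $\delta\in(0,1)$, $x_0\in S^n$ and
$k\geq k_0$.
\begin{itemize}
\item[(a)] If $r\leq1$ and $l\geq\lfloor l_0\rfloor$, then with probability at
least $1-\delta$ the set $\hat S^lx_0$ is a $2\epsilon$-net, and hence an
$r$-net.
\item[(b)] If $n\geq2$, $r\leq\frac1{2\pi}$ and $l\geq\lfloor l_1\rfloor$, then
$W_1(\sigma,\nu)\leq\epsilon$ with probability at least $1-\delta$.
\end{itemize}
\end{cor}

\begin{proof}
Put $L:=\ln(1/\epsilon)>\ln(3n)$, so that $\ln(n!)\leq n\ln n\leq n(L-1)$. Since
$8\ln2>5.5$ and $a_n>0$,
\begin{equation}\label{budget}
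k_0-9\ln\frac1\delta\geq5.5\,(5nL+2n+4)=18nL+(9.5L+11)n+22.
\end{equation}
Also $4\log_2(1/\epsilon)\geq\log_2(27/\epsilon)\geq\log_2(4\pi/\epsilon)$.

(a) We have $9.5L+11>21>18\ln\pi$ and $22>9\ln4$. So \eqref{budget} gives
$k_0\geq18n\ln(\pi/\epsilon)+9\ln(4/\delta)$. Moreover
\[
l_0\geq4n\log_2\frac1\epsilon\geq n\log_2\frac\pi\epsilon+2.
\]
Thus Theorem \ref{net} applies with $2\epsilon$ in place of $\epsilon$. Finally
$r\geq2\epsilon$, because $3C_n/\epsilon^{2n-1}>e$.

(b) Now $L>\ln6$, so $9.5L+11>28$. As $n\geq2$ and $9\ln(2\pi)<17$,
\[
9(n+2)\ln\frac{2\pi}\epsilon\leq18nL+17(n+2)\leq18nL+28n+22
\leq k_0-9\ln\frac1\delta.
\]
Since $r\leq1/(2\pi)$, we also have
\[
l_1\geq\frac n2\log_2\frac{2\pi}\epsilon+\log_2\frac{4\pi}\epsilon
=\frac{n+2}2\log_2\frac{2\pi}\epsilon+1.
\]
Thus Theorem \ref{wass} applies.
\end{proof}

\section{Conclusion}

The covering and equidistribution theorems of \cite{CN} both follow from the
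single estimate \eqref{flat}, which comes from a count of words. The dimension
enters only through the measure of a cap, and this is why $k$ and $l$ grow with
the dimension of the sphere and not with that of its rotation group.

Nothing in Section \ref{sec:count} is particular to the sphere. Let a compact
metrizable group act continuously, transitively and by isometries on a compact
metric space, and let $v$ be the measure of an open ball of radius $\epsilon/2$
under the invariant probability measure. The proof of Theorem \ref{net}, with
$\eta=v$, shows that $\hat S^lx_0$ is an $\epsilon$-net with probability at
least $1-\delta$ whenever $k\geq18\ln(2/v)+9\ln(1/\delta)$ and
$l\geq\log_2(2/v)$.

\end{document}
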